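\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}

\title{On the Complexity of Label Recovery from Semi-Random Edge Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A basic model of structured prediction asks for the binary labels of the vertices of a graph, given noisy measurements of whether adjacent labels agree. In its semi-random form, each edge is bad independently with probability $p$, and an adversary chooses the measurements on the bad edges. Can the labels be recovered in polynomial time whenever they can be recovered at all? We show that they cannot, unless $\mathsf{NP}=\mathsf{RP}$. For every $\varepsilon>0$ and every small enough constant $p$, consider the bounded-degree graphs on which some estimator has Hamming error at most $p^2$ at noise rate $(2-\varepsilon)p$. On this class, no polynomial-time algorithm beats random guessing by a constant margin, even at noise rate $p$. If factoring requires superpolynomial circuits, the same holds on one explicit sequence of graphs, with unlimited preprocessing. We also prove that the largest noise rate a graph tolerates is NP-hard to approximate within any factor below $2$.
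\end{abstract}

\section{Introduction}

Structured prediction infers many labels at once from evidence about how they relate to each other. Globerson, Roughgarden, Sontag and Yildirim \cite{GRSY} proposed a generative model in which its accuracy can be analyzed. The vertices of a known graph carry hidden binary labels, and each edge reports whether its endpoints agree. Each edge is \emph{bad} independently with probability $p$. Under \emph{independent noise}, every bad edge reports the wrong answer. In the \emph{semi-random} model, an adversary decides what the bad edges report. Since the adversary can only repair errors, this model asks for methods that keep working when the data are cleaner than expected. Two kinds of obstacle can prevent recovery.

\textbf{Statistical obstacles} come from the graph. On a long path, a few errors destroy the relation between distant labels. On a two-dimensional grid, all but a $\Theta(p^2)$ fraction of the labels can be recovered \cite{GRSY}. Expansion and large minimum cuts also suffice for recovery, but these are only sufficient conditions.

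\textbf{Computational obstacles} are less well understood. The natural estimator maximizes agreement with the measurements. This is tractable on planar graphs and NP-hard in general. That hardness does not transfer to recovery, for three reasons. The bad edges are random, the graph is assumed to determine the labels, and an algorithm need not optimize any particular objective.

Globerson et al.\ describe the separation of easy inference problems from intractable ones as a major open problem. Within their model it takes two concrete forms. Can one recognize the graphs that allow recovery at a given noise rate? And on those graphs, can recovery be done efficiently? We answer both questions negatively for the semi-random model with edge measurements.

\subsection{Contributions}

Fix $\varepsilon,\delta>0$ and a rational $p$ that is small in terms of $\varepsilon$. The graphs below are simple, and their degrees are bounded in terms of $\varepsilon$ alone.

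\begin{enumerate}
\item \textbf{Hardness of Recognition:} It is NP-hard to distinguish graphs with optimal error at most $p^2$ at rate $(2-\varepsilon)p$ from graphs with optimal error at least $1/2-\delta$ at rate $p$ (Theorem~\ref{thm:recognition}).

\item \textbf{A Statistical--Computational Gap:} Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm has error at most $1/2-\delta$ at rate $p$ on all graphs of the first kind (Theorem~\ref{thm:recovery}).

\item \textbf{An Explicit Hard Family:} If $\mathsf{NP}\cap\mathsf{coNP}\not\subseteq\mathsf{P/poly}$, the gap holds on a single polynomial-time constructible sequence of graphs, against all polynomial-size circuits (Theorem~\ref{thm:fixed}).

\item \textbf{The Role of the Adversary:} On the graphs we construct, recovery under independent noise is easy (Proposition~\ref{prop:independent}). Repairing some of the errors is what makes it intractable.
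\end{enumerate}

\subsection{Related Work}

\textbf{Recovery from edge measurements.}
Besides grids and other planar graphs, Globerson et al.\ \cite{GRSY} treat some nonplanar families through the maximum-agreement estimator. Abbe, Bandeira, Bracher and Singer \cite{ABBS} give conditions for exact recovery, and a semidefinite program whose guarantee depends on the spectral gap. Chen, Suh and Goldsmith \cite{CSG} give statistical bounds for general graphs. Foster, Reichman and Sridharan \cite{FRS} give algorithms that also use noisy observations of individual vertices. Bello and Honorio \cite{BH} give conditions for efficient exact inference. Lee, Bello and Honorio \cite{LBH} find a gap between that guarantee and the guarantee for maximum likelihood. Our lower bounds apply to every efficient algorithm.

\textbf{Semi-random models.}
Blum and Spencer \cite{BS} and Feige and Kilian \cite{FK} developed semi-random graph models. They proved that coloring or independent set remains hard in them when the random part is too sparse. In our results, the hidden solution is statistically identifiable against every adversary, and the algorithm only has to correlate with it. Makarychev, Makarychev and Vijayaraghavan \cite{MMV} give algorithms for semi-random correlation clustering on general graphs, with an additive $n\operatorname{polylog}n$ term in the cost. Moitra, Perry and Wein \cite{MPW} show that helpful changes can move the \emph{statistical} threshold of the stochastic block model. We show that such changes can separate the computational threshold from the statistical one.

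\textbf{Tools from complexity theory.}
We use the method of Austrin, Guruswami and H{\aa}stad \cite{AGH} and Brakensiek and Guruswami \cite{BG} for promise constraint satisfaction, in which long-code tables are forced to depend on few coordinates. We decode the tables combinatorially, in the spirit of Barto and Kozik \cite{BK}. Replacing a variable by an expander goes back to Papadimitriou and Yannakakis \cite{PY}. Pairs of formulas with exactly one satisfiable member were studied by Even, Selman and Yacobi \cite{ESY}. The pruning argument in Theorem~\ref{thm:recovery} comes from work on membership comparable sets \cite{BKS,Ogi}.

The main new ingredient is the gadget of Lemma~\ref{lem:gadget}. It lets a reduction sample a legitimate semi-random observation without knowing the labels behind it. As a result, we need only worst-case assumptions, whereas statistical--computational gaps are usually derived from average-case conjectures such as planted clique \cite{BR}. To our knowledge, no computational lower bound was previously known for statistically recoverable instances of this model.

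\section{Preliminaries}

\subsection{The Semi-Random Model}

Let $G=(V,E)$ be a graph and let $x\in\{\pm1\}^V$ be the ground truth. At \emph{rate} $p$, the set $R\subseteq E$ of bad edges contains each edge independently with probability $p$. A randomized adversary sees $x$ and $R$ and chooses a set $D\subseteq R$. The observation $y\in\{\pm1\}^E$ is
\[
y_{ab}=\begin{cases}-x_ax_b & \text{if } ab\in D,\\ \phantom{-}x_ax_b&\text{otherwise.}\end{cases}
\]
Independent noise is the case $D=R$. There are no vertex observations, so we measure error up to a global sign:
\[
\err(\hat x,x)=\frac12-\frac{|\langle \hat x,x\rangle|}{2|V|},\qquad \hat x\in\{\pm1\}^V.
\]
This is the fraction of wrong labels in the better of $\hat x$ and $-\hat x$. The \emph{risk} of a possibly randomized estimator at rate $p$ is the supremum of $\E\,\err(\hat x,x)$ over all ground truths and adversaries. Let $\opt_p(G)$ be the infimum of the risk over all estimators. It is nondecreasing in $p$, because the adversary can discard a random part of $R$.

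Throughout, $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$ are constants, $p\in(0,p_0]$ is a rational constant, and
\[
r=(2-\varepsilon)p.
\]
The threshold $p_0>0$ depends only on $\varepsilon$, and we decrease it finitely many times. We also fix $k=\lceil 24/\varepsilon\rceil$ and a power of two $K\ge16/\delta^2$.

\subsection{Expanders and Block Sensitivity}

Write $\partial S$ for the set of edges with exactly one endpoint in $S$.

\begin{fact}\label{fact:expander}
For every large enough $N$, one can construct in polynomial time a simple $30$-regular graph on $N$ vertices in which $|\partial S|\ge8|S|$ whenever $|S|\le N/2$.
\end{fact}

Indeed, Alon \cite{Alon} constructs $30$-regular graphs of every large size with second adjacency eigenvalue at most $2\sqrt{29}+1<14$. Their edge expansion is at least $(30-14)/2$.

For a sign vector $\xi$, let $\xi^{B}$ denote $\xi$ with the coordinates in $B$ negated. The \emph{block sensitivity} of a Boolean function $f$ is the largest $b$ for which there are a point $\xi$ and disjoint sets $B_1,\dots,B_b$ with $f(\xi^{B_i})\ne f(\xi)$ for all $i$. Such a function has a decision tree of depth at most $b^3$ \cite{BBCMW}, which gives the following.

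\begin{fact}\label{fact:junta}
A Boolean function of block sensitivity less than $k$ depends on at most $J:=2^{k^3}$ coordinates.
\end{fact}

\section{Recognizing Graphs that Allow Recovery}

\subsection{Problem Formulation}

\begin{definition}[Recoverability]
Let $\cG$ be the class of simple graphs $G$ with maximum degree at most $2k+35$ and $\opt_r(G)\le p^2$. Given a simple graph with this degree bound, the Recoverability problem is to answer YES if $G\in\cG$, and NO if $\opt_p(G)\ge1/2-\delta$.
\end{definition}

All our reductions pass through the following intermediate object.

\begin{definition}[Constraint System]
A \emph{system} consists of variables and constraints. A constraint $C$ is a tuple $(w_0;w_1,\dots,w_k)$ of variables, with repetitions allowed. A \emph{signing} $\beta$ gives each constraint a sign $\beta_C\in\{\pm1\}$. An assignment $z$ of signs to the variables is
\begin{itemize}
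\item \emph{$\beta$-strong} if in every constraint $C$, at most one $i\ge1$ has $z(w_i)\ne\beta_Cz(w_0)$;
\item \emph{weak} if in every constraint, at least one $i\ge1$ has $z(w_i)=z(w_0)$.
\end{itemize}
\end{definition}

We call $(w;w',\dots,w')$ an \emph{equality constraint}. It forces $z(w)=z(w')$ in weak assignments, and $z(w)z(w')=\beta_C$ in $\beta$-strong ones.

The two notions play opposite roles. At rate $p$, the adversary will make all $\beta$-strong assignments look identical. At rate $r$, an estimator will determine the true assignment up to multiplication by a weak one.

\subsection{A Hiding Gadget}

A \emph{leg} with parameters $(h,\ell)$ consists of $\ell$ \emph{links} joined in series. Each link consists of two internally disjoint paths of $h$ edges with the same endpoints, called its first and second \emph{strands}. A \emph{gadget} has a center, terminals $0,\dots,k$, and internally disjoint legs $0,\dots,k$, where leg $i$ joins the center to terminal $i$.

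The \emph{sign} of a strand is the product of the observations along it. A link is \emph{tied} if its strands have different signs. The \emph{value} of a leg is the product of the signs of its first strands. Its \emph{reading} is $0$ if it has a tied link, and is its value otherwise.

A strand is \emph{damaged} if it contains a bad edge. A leg is \emph{breached} if both strands of one of its links are damaged. If a leg is not breached, then under every adversary its reading is either $0$ or the product of the labels at its two ends. A gadget is \emph{suspect} if leg $0$ is breached or all of the legs $1,\dots,k$ are breached.

\begin{lemma}[Hiding Gadget]\label{lem:gadget}
There is $\mu=\mu(\varepsilon)>0$ such that for every rational $p\in(0,p_0]$ some gadget has the following properties.
\begin{enumerate}
\item At rate $r$, it has no bad edge with probability at least $4\mu$, and it is suspect with probability at most $\mu$.
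\item For each $\beta\in\{\pm1\}$ there is a distribution $Q_\beta$, with rational probabilities, for which the following holds. Let the terminal labels $\sigma$ satisfy $\sigma_i\ne\beta\sigma_0$ for at most one $i\ge1$, and let all other labels be independent and uniform. Then some adversary at rate $p$ makes the observation have distribution exactly $Q_\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t>0$ be small in terms of $\varepsilon$, and let $p_0$ be small in terms of $\varepsilon$ and $t$. Put $\eta=\varepsilon/16$, $\Lambda=\ln(1/t)$ and $\theta=-\ln(1-p)$. Set $(t_0,\nu_0)=(t^k,2)$, and $(t_i,\nu_i)=(t,1)$ for $i\ge1$. Leg $i$ has parameters $(h_i,\ell_i)$, where
\[
h_i=\lceil t_i/\theta\rceil,\qquad s_i=h_i\theta,\qquad
\ell_i=\left\lceil\frac{(1/2+\eta)\nu_i\Lambda}{2s_i}\right\rceil .
\]
Then
\begin{equation}\label{eq:parameters}
h_i\ge2,\qquad t_i\le s_i\le2t_i,\qquad \ell_i\le\Lambda/s_i .
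\end{equation}

\textbf{Part 1.} Let $\mu=t^{k-1}/8$. For small $p$ we have $-\ln(1-r)\le(2-\varepsilon/2)\theta$. Also $\sum_i\nu_i=k+2$, and
\[
(2-\varepsilon/2)(1/2+\eta)(k+2)\le(1-\varepsilon/8)(k+2)\le k-1 .
\]
Hence the probability of having no bad edge is at least
\[
\exp\Big(-(2-\varepsilon/2)\sum_i2s_i\ell_i\Big)\ge e^{-8(k+1)t}\,t^{k-1}\ge4\mu .
\]
A strand of leg $i$ is damaged with probability at most $2s_i$. The leg is therefore breached with probability at most $4\ell_is_i^2\le8\Lambda t_i$. The legs are independent, so the gadget is suspect with probability at most $(8\Lambda+(8\Lambda)^k)t^k$. This is at most $\mu$ for small $t$.

\textbf{Part 2.} Let $P$ consist of $(\beta,1,\dots,1)$ and the $k$ vectors obtained from it by negating one coordinate $i\ge1$. Negating all labels does not change the observation, so we may assume $\sigma\in P$. Our adversary will look only at $\sigma$ and $R$.

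\emph{Switching.} To switch at a vertex is to negate the observations on all its edges. Call two observations equivalent if they differ by switches at non-terminal vertices. Given $D$, the observation is uniform on an equivalence class, because the non-terminal labels are uniform. So we only need the distribution of the class, and we may compute it with all non-terminal labels equal to $1$.

Switches inside a strand can produce any observation on it with the same sign. Switches between consecutive links can make all but one of the first strands of a leg positive, and they preserve its ties and its value. A switch at the center negates the values of all legs. Thus the class is determined by the set of tied links and the vector of leg values up to a global sign.

\emph{Three actions.} Call a leg \emph{intact} if it has no bad edge. Leg $i$ is intact with probability
\[
c_i=e^{-2s_i\ell_i}\le t^{(1/2+\eta)\nu_i}\le1/2 .
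\]
If the leg is not intact, let $j$ be its first link with a damaged strand. Call the leg \emph{single} or \emph{double} according to the number of damaged strands in link $j$. Put $q_i=1-e^{-s_i}$. For a given $j$, the cases ``first strand only'', ``second strand only'' and ``both'' have probabilities
\[
(1-q_i)^{2j-2}\,q_i(1-q_i),\qquad (1-q_i)^{2j-2}\,q_i(1-q_i),\qquad (1-q_i)^{2j-2}\,q_i^2 .
\]
So $j$ has the same distribution for single and double legs. A leg $i\ge1$ that is not intact is double with probability $\kappa=q_1/(2-q_1)\ge t/4$.

The adversary can reverse the sign of a damaged strand by putting one of its bad edges in $D$. On each leg it takes one of three actions.
\begin{itemize}
\item \emph{Keep} (any leg): reverse nothing. There is no tie, and the value is $\sigma_i$.
\item \emph{Forge} (a double leg): reverse both strands of link $j$. There is no tie, and the value is $-\sigma_i$.
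\item \emph{Erase} (a single or double leg): reverse a uniformly chosen damaged strand of link $j$. Then $j$ is the only tied link, and the value is uniform and independent of $j$.
\end{itemize}
Define the \emph{word} $\omega$ by $\omega_i=\sigma_i$, $-\sigma_i$ or $0$ in these three cases. The actions will depend only on $\sigma$, the types of the legs, and independent coins. Conditioned on these, the erased legs have independent ties and values, with fixed distributions that are symmetric in the value. Hence the distribution of the class is a fixed function of the distribution of the unordered pair $\pm\omega$. It remains to make the latter independent of $\sigma$.

\emph{Choosing the legs to forge.} For $H\subseteq\{0,\dots,k\}$, let $\nu(H)=\sum_{i\in H}\nu_i$. Let $\tau_H$ denote the vector $\tau$ with its coordinates outside $H$ set to zero. We claim that for every nonempty $H$ and every $\tau\in P$ there is a set $F\subseteq H\setminus\{0\}$ with
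\begin{equation}\label{eq:forge}
|F|\le\min\{2,\ \nu(H)/2\}
\end{equation}
such that negating $\sigma_H$ on $F$ gives $\tau_H$ or $-\tau_H$. Let $B$ be the set of coordinates in $H$ where $\sigma$ and $\tau$ differ. Then $0\notin B$ and $|B|\le2$. If $\nu(H)\ge2|B|$, take $F=B$. Otherwise take $F=H\setminus B$. In that case $\nu(F)<\nu(H)/2<2$, so $0\notin F$ and \eqref{eq:forge} holds.

\emph{The adversary.} Let $\pi_H$ be the probability that the set of intact legs is exactly $H$. If that set is nonempty, the adversary keeps the intact legs and erases the others.

Suppose no leg is intact. The adversary picks one of the $M=k(2^{k+1}-1)$ pairs $(H,\tau)$ with $H\ne\emptyset$ and $\tau\in P\setminus\{\sigma\}$, uniformly at random. Let $F$ be the corresponding set. If all legs in $F$ are double, then with probability
\begin{equation}\label{eq:accept}
\frac{M\pi_H}{\pi_\emptyset\,\kappa^{|F|}}
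\end{equation}
it \emph{executes} the pair: it forges $F$, keeps $H\setminus F$, and erases the other legs. In all remaining cases it erases every leg. By \eqref{eq:forge},
\[
\frac{\pi_H}{\pi_\emptyset}=\prod_{i\in H}\frac{c_i}{1-c_i}\le2^{k+1}t^{|F|+\eta},
\qquad \kappa^{|F|}\ge\frac{t^{|F|}}{16}.
\]
So \eqref{eq:accept} is at most $2^{k+5}Mt^\eta\le1$, and is a valid probability.

Each pair $(H,\tau)$ is executed with probability exactly $\pi_H$, and it produces the word $\pm\tau_H$. The case in which $H$ is the intact set supplies the same mass for $\tau=\sigma$. Thus $\pm\omega$ receives mass $\pi_H$ at $\pm\tau_H$ for every nonempty $H$ and every $\tau\in P$, with coinciding terms added. All remaining mass is at the zero word. This distribution is rational and does not depend on $\sigma$.
\end{proof}

\subsection{From Formulas to Constraint Systems}

Consider two 3CNF formulas $\psi^1$ and $\psi^2$. Their shared variables, if any, are called \emph{inputs}. We assume that every clause contains a non-input variable, which can be arranged by giving each formula private copies of the inputs. For an assignment $\iota$ of the inputs, write $\psi^j(\iota)$ for the restricted formula.

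\begin{lemma}[Encoding]\label{lem:encoding}
One can construct in polynomial time a connected system $\cS(\psi^1,\psi^2)$, with two distinguished variables $u$ and $v$, that has the following properties.
\begin{enumerate}
\item From $\iota$ one can compute a signing $\beta_\iota$ in polynomial time. If $\psi^1(\iota)$ is satisfiable, some $\beta_\iota$-strong assignment has $(z(u),z(v))=(1,-1)$. If $\psi^2(\iota)$ is satisfiable, some $\beta_\iota$-strong assignment has $(z(u),z(v))=(1,1)$.
\item If $\psi^1\wedge\psi^2$ is satisfiable, both of these pairs of values occur in strong assignments for the signing $\beta\equiv1$.
\item If $\psi^1\wedge\psi^2$ is unsatisfiable, every weak assignment has $z(u)=z(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Construction.} The system has one side for each formula. A \emph{view} on side $j$ is a set $Y$ of at most $J^3$ variables of $\psi^j$. Let $\Sigma_Y$ be the set of assignments of $Y$ that satisfy all clauses of $\psi^j$ contained in $Y$. For each function $\xi:\Sigma_Y\to\{\pm1\}$, create a variable $[j,Y,\xi]$. The set $\Sigma_\emptyset$ has one element, and we put $u=[1,\emptyset,1]$ and $v=[1,\emptyset,-1]$. There are three kinds of constraint.
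\begin{enumerate}
\item[(a)] For views $Y'\subseteq Y$ and $\xi:\Sigma_{Y'}\to\{\pm1\}$, an equality constraint joins $[j,Y',\xi]$ and $[j,Y,\alpha\mapsto\xi(\alpha|_{Y'})]$.
\item[(b)] For each variable $[j,Y,\xi]$ and all disjoint, possibly empty sets $B_1,\dots,B_k\subseteq\Sigma_Y$, there is a constraint
\[
\big([j,Y,\xi];\ [j,Y,\xi^{B_1}],\dots,[j,Y,\xi^{B_k}]\big).
\]
\item[(c)] For each view $I$ consisting of inputs and each $\xi:\{0,1\}^I\to\{\pm1\}$, an equality constraint joins $[1,I,\xi]$ and $[2,I,\xi]$.
\end{enumerate}
The system is connected, and it has polynomial size because $J$ is a constant.

\textbf{Parts 1 and 2.} If $\gamma$ satisfies $\psi^j$, define its \emph{encoding} on side $j$ by $z([j,Y,\xi])=\xi(\gamma|_Y)$. It is strong on constraints (a) and (b) with sign $1$, because at most one of the sets $B_i$ contains $\gamma|_Y$. The constant assignment $1$ is also strong on these constraints.

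Let $\beta_\iota$ be $1$ on (a) and (b), and $\xi(\iota|_I)$ on the constraint (c) indexed by $(I,\xi)$. If $\psi^j(\iota)$ is satisfiable, use the encoding of a satisfying extension of $\iota$ on side $j$, and the constant $1$ on the other side. This proves Part 1. For Part 2, use either the constant $1$ on both sides, or the encodings of a common satisfying assignment on both sides.

\textbf{Part 3.} Let $z$ be weak with $z(u)\ne z(v)$. Fix a side $j$. Let $L_Y\subseteq\Sigma_Y$ be the set of coordinates on which the function $\xi\mapsto z([j,Y,\xi])$ depends. By (b), this function has block sensitivity less than $k$. So $|L_Y|\le J$ by Fact~\ref{fact:junta}. By (c), the two sides have the same $L_I$ for every view $I$ of inputs. In particular, $L_\emptyset$ is nonempty on both sides. Moreover,
\begin{equation}\label{eq:lift}
\text{if $Y'\subseteq Y$, then every element of $L_{Y'}$ extends to an element of $L_Y$.}
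\end{equation}
To see this, suppose that negating coordinate $\alpha$ can change the function for $Y'$. By (a), negating all extensions of $\alpha$ can change the function for $Y$. So one of those extensions lies in $L_Y$.

\emph{Claim.} Let $X$ be a set of variables of $\psi^j$, and let $1\le b\le J^2$. There are $Y_0\subseteq X$ with $|Y_0|\le(J-1)b$, and a nonempty set $\Gamma$ of at most $J$ assignments of $X$, such that
\[
L_{Y_0\cup Y}=\{\gamma|_{Y_0\cup Y}:\gamma\in\Gamma\}
\qquad\text{for all $Y\subseteq X$ with $|Y|\le b$.}
\]

Start with $Y_0=\emptyset$. While adding at most $b$ variables of $X$ can increase $|L_{Y_0}|$, add them. This stops after at most $J-1$ steps, and all sets considered have size at most $Jb\le J^3$. By \eqref{eq:lift}, restriction is now a bijection from $L_{Y_0\cup Y}$ to $L_{Y_0}$ whenever $|Y|\le b$. For $\alpha\in L_{Y_0}$ and $a\in X$, let $\gamma_\alpha(a)$ be the value at $a$ of the unique extension of $\alpha$ in $L_{Y_0\cup\{a\}}$. If $a\in Y$, that extension extends further to $L_{Y_0\cup Y}$ by \eqref{eq:lift}. Hence the unique extension of $\alpha$ in $L_{Y_0\cup Y}$ is $\gamma_\alpha|_{Y_0\cup Y}$. This proves the claim, with $\Gamma=\{\gamma_\alpha:\alpha\in L_{Y_0}\}$.

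Apply the claim to the set of inputs with $b=J$. Call the resulting view $I_0$, and let $\iota$ be any of the resulting assignments. The same $I_0$ and $\iota$ serve for both sides.

Next apply the claim to all variables of $\psi^j$ with $b=J^2$, obtaining $Y_0$ and $\Gamma$. Every $\gamma\in\Gamma$ satisfies $\psi^j$, as we see by taking $Y$ to be the variables of a clause. Suppose no $\gamma\in\Gamma$ extends $\iota$. For each $\gamma$, choose an input on which it differs from $\iota$, and let $I$ consist of $I_0$ and these at most $J$ inputs. Then $|I|\le J^2$ and $\iota|_I\in L_I$. By \eqref{eq:lift}, $\iota|_I$ extends to an element of $L_{Y_0\cup I}$, and therefore to some $\gamma\in\Gamma$. This contradicts the choice of $I$.

Thus $\psi^1(\iota)$ and $\psi^2(\iota)$ are both satisfiable, and so is $\psi^1\wedge\psi^2$.
\end{proof}

Given $K$ such systems, their \emph{join} is their disjoint union with the $K$ variables $u$ identified. The $K$ variables $v$ are its \emph{outputs} $o_1,\dots,o_K$.

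\subsection{From Constraint Systems to Graphs}

\begin{lemma}[Embedding]\label{lem:embedding}
Given a system with outputs $o_1,\dots,o_K$, one can construct in polynomial time a simple graph $G$ of maximum degree at most $2k+35$, together with disjoint vertex sets $T_1,\dots,T_K$, such that the following hold.
\begin{enumerate}
\item If every weak assignment is constant on the outputs, then $G\in\cG$.
\item For every signing $\beta$ there is an efficiently samplable distribution $\cY_\beta$ of observations with the following property. Run an estimator of risk at most $1/2-\delta$ at rate $p$ on $y\sim\cY_\beta$, and let $m_i$ be the average of its output on $T_i$. Then every $\beta$-strong assignment $z$ satisfies
\begin{equation}\label{eq:score}
\E\,\Big|\frac1K\sum_{i=1}^Km_i\,z(o_i)\Big|\ge\delta .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Construction.} Replace each variable by one copy for each position it occupies in a constraint. Join consecutive copies by equality constraints, which always receive the sign $1$, and designate one copy of each output. This preserves strong and weak assignments. Each variable now occupies at most $k+2$ positions.

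For each variable, create a \emph{hub}: a copy of the expander of Fact~\ref{fact:expander} on vertices $1,\dots,N$. For each constraint $(w_0;\dots,w_k)$, create $N$ copies of the gadget of Lemma~\ref{lem:gadget}. In copy $a$, identify terminal $i$ with vertex $a$ of the hub of $w_i$. Call the graph built so far the \emph{core}.

The \emph{tail} $T_i$ is a sequence of $\lambda$ further hubs. Consecutive hubs are joined by perfect matchings, and the first is joined in the same way to the hub of $o_i$. The number of core vertices divided by $N$ is linear in the size of the system and independent of $N$. We can therefore choose $\lambda$, of linear size and independent of $N$, so that the core contains at most a $\min\{\delta,p^3\}$ fraction of all vertices. We choose $N$ below. The graph is simple because $h_i\ge2$, and its degrees are at most $30+2(k+2)+1$.

\textbf{Part 1.} At rate $r$, consider the following events. They depend only on $R$.
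\begin{enumerate}
\item[(E1)] Within each hub, every set $S$ with $p^3N\le|S|\le N/2$ has fewer than half of its boundary edges bad.
\item[(E2)] For each constraint, at least $3.5\mu N$ of its gadgets have no bad edge, and at most $1.5\mu N$ are suspect.
\item[(E3)] Each matching has at most $N/4$ bad edges.
\end{enumerate}
A given set $S$ violates (E1) with probability at most $(4r)^{|\partial S|/2}\le(8p)^{4|S|}$. So a given hub violates (E1) with probability at most
\[
\sum_{s\ge p^3N}\big(e\,p^{-3}(8p)^4\big)^s\le2^{1-p^3N}.
\]
By Lemma~\ref{lem:gadget}(1) and Hoeffding's inequality, each constraint and each matching also fails with probability $e^{-\Omega(N)}$. Choose $N$ of polynomial size so that all three events hold with probability at least $1-p^3$. Assume from now on that they hold.

The estimator first finds, separately on each hub, a labeling that agrees with as many of the hub's edge observations as possible. Let $S$ be the set on which it differs from the nearer of $x$ and $-x$. By optimality, at least half of $\partial S$ lies in $D$; this is the flipping argument of \cite{GRSY}. By (E1), $|S|<p^3N$. Thus each variable $w$ has a sign $z(w)$ such that the computed labeling of its hub equals $z(w)x$ outside fewer than $p^3N$ vertices.

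Next, in each gadget, multiply the reading of leg $i$ by the computed label of terminal $i$. For a constraint $C$ and $\tau\in\{\pm1\}^{k+1}$, let $n_C(\tau)$ count the gadgets of $C$ in which the resulting vector is $\tau$ or $-\tau$. Let $\tau^*$ be $\tau$ with coordinate $0$ negated, and write $z_C=(z(w_0),\dots,z(w_k))$.

At most $(k+1)p^3N\le\mu N/2$ gadgets of $C$ have a terminal in one of the exceptional sets $S$. Consider any other gadget. If it has no bad edge, it shows $\pm z_C$. If it shows $\pm z_C^*$, then either leg $0$ or all the other legs have nonzero wrong readings, so it is suspect. By (E2),
\begin{equation}\label{eq:test}
n_C(z_C)\ge3\mu N>2\mu N\ge n_C(z_C^*).
\end{equation}

The estimator searches exhaustively for an assignment $z'$ with $n_C(z'_C)>n_C((z'_C)^*)$ for every $C$. One exists by \eqref{eq:test}. For any such $z'$, the product $zz'$ is weak. Otherwise some constraint would have $z'_C=\pm z_C^*$, contradicting \eqref{eq:test}. So $zz'$ is constant on the outputs, and multiplying the labeling of each output hub by $z'(o_i)$ gives these hubs a common sign relative to $x$.

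Finally, the estimator aligns the hubs of each tail in order, by a majority vote across each matching. At most $N/4+2p^3N<N/2$ votes are wrong, so every vote succeeds. The mistakes inside the tails, the core, and the failure of (E1)--(E3) each contribute at most $p^3$ to the risk. Hence $\opt_r(G)\le3p^3\le p^2$.

\textbf{Part 2.} Define $\cY_\beta$ by putting $1$ on all hub and matching edges, and drawing each gadget of each constraint $C$ independently from $Q_{\beta_C}$. The distributions $Q_{\pm1}$ are fixed and rational. So $\cY_\beta$ can be sampled in polynomial time up to an exponentially small error, which the margins in our later arguments absorb.

Let $z$ be $\beta$-strong. Label the hub of each variable $w$ by $z(w)$, label $T_i$ by $z(o_i)$, and label all other vertices independently and uniformly. Let the adversary leave all hub and matching edges correct, and act independently in each gadget as in Lemma~\ref{lem:gadget}(2). The observation then has distribution exactly $\cY_\beta$. The risk bound holds for every ground truth, so it holds for this random one. It gives $\E|\langle\hat x,x\rangle|\ge2\delta|V|$. The tails have equal sizes and the core has at most $\delta|V|$ vertices, so \eqref{eq:score} follows.
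\end{proof}

\subsection{Hardness of Recognition}

\begin{theorem}\label{thm:recognition}
Recoverability is coNP-hard under deterministic polynomial-time many-one reductions.
\end{theorem}

\begin{proof}
Given a 3CNF formula $\varphi$, let $\psi^1$ and $\psi^2$ be copies of it on disjoint variables. Take the join of $K$ copies of $\cS(\psi^1,\psi^2)$, and let $G$ be the graph from Lemma~\ref{lem:embedding}.

\emph{Unsatisfiable case:} By Lemma~\ref{lem:encoding}(3), every weak assignment has $z(o_i)=z(u)$ for all $i$. By Lemma~\ref{lem:embedding}(1), $G$ is a YES instance.

\emph{Satisfiable case:} Take $\beta\equiv1$. By Lemma~\ref{lem:encoding}(2), every $a\in\{\pm1\}^K$ is the output vector of a $\beta$-strong assignment. Suppose some estimator has risk at most $1/2-\delta$ at rate $p$. Then \eqref{eq:score} holds for every $a$, with the same distribution of $(m_1,\dots,m_K)$. But for an independent uniform $a$,
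\[
\E\,\Big|\frac1K\sum_im_ia_i\Big|\le K^{-1/2}<\delta .
\]
This is a contradiction, so $G$ is a NO instance.
\end{proof}

\section{Recovering the Labels}

\subsection{Problem Formulation}

We now promise that the graph allows accurate recovery at rate $r$, and ask only for a constant advantage over guessing at rate $p$.

\begin{definition}[Weak Recovery]
An algorithm achieves Weak Recovery on a class of graphs if, for every $G$ in the class, the estimator it computes from $(G,y)$ has risk at most $1/2-\delta$ at rate $p$.
\end{definition}

Theorem~\ref{thm:recognition} does not show that this task is hard on $\cG$, since the graphs it builds from satisfiable formulas lie outside $\cG$. We instead use lists of formulas with exactly one satisfiable member.

\subsection{Hardness of Weak Recovery}

\begin{theorem}\label{thm:recovery}
If a randomized polynomial-time algorithm achieves Weak Recovery on $\cG$, then $\mathsf{NP}=\mathsf{RP}$.
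\end{theorem}

\begin{proof}
By imposing a time limit, we may assume that the algorithm returns a labeling in polynomial time on every input.

\textbf{Discarding one formula.} Given 3CNF formulas $\varphi_1,\dots,\varphi_K$, we show how to discard one so that, with high probability, a satisfiable formula remains if there was one.

Let $A\in\{\pm1\}^{K\times K}$ be a Hadamard matrix. For each $i$, construct 3CNF formulas $\psi_i^1$ and $\psi_i^2$ on disjoint variables that are equisatisfiable with
\[
\bigvee_{j:\,A_{ji}=-1}\varphi_j\qquad\text{and}\qquad\bigvee_{j:\,A_{ji}=1}\varphi_j,
\]
respectively. An empty disjunction is false. Take the join of the systems $\cS(\psi_i^1,\psi_i^2)$, and let $G$ be the resulting graph. Let $\beta$ combine the signings of Lemma~\ref{lem:encoding}(1) for the empty input. Run the algorithm on $G$ and $y\sim\cY_\beta$, and define
\[
Z_j=\Big|\frac1K\sum_iA_{ji}m_i\Big|.
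\]
The rows of $A$ are orthogonal, so $\sum_jZ_j^2\le1$. Hence $\min_j\E Z_j\le K^{-1/2}\le\delta/4$. Using polynomially many independent runs, estimate every $\E Z_j$ to within $\delta/4$, with exponentially small failure probability. Discard the formula with the smallest estimate. Its index $j$ has $\E Z_j\le3\delta/4$.

If no formula is satisfiable, or at least two are, any choice is safe. Suppose $\varphi_{j^*}$ is the only satisfiable one. Then for each $i$ exactly one of $\psi_i^1$ and $\psi_i^2$ is satisfiable. Lemmas~\ref{lem:encoding}(3) and~\ref{lem:embedding}(1) give $G\in\cG$, so the algorithm's guarantee applies. Lemma~\ref{lem:encoding}(1) gives a $\beta$-strong assignment with $z(o_i)=A_{j^*i}$ for all $i$. By \eqref{eq:score}, $\E Z_{j^*}\ge\delta$. So $\varphi_{j^*}$ is not discarded.

\textbf{Solving 3SAT.} Given a formula, maintain a list of partial assignments, starting with the empty one. For each variable in turn, replace every member of the list by its two extensions. Then, while the list has at least $K$ members, apply the procedure above to $K$ of the restricted formulas and remove the discarded one. At the end, accept if the list contains a satisfying assignment.

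There are at most $K$ calls per variable. If the formula is satisfiable, then with high probability some member of the list extends to a satisfying assignment at every stage. If it is unsatisfiable, we never accept. Hence 3SAT is in $\mathsf{RP}$.
\end{proof}

\subsection{Hardness on a Fixed Sequence of Graphs}

In applications the graph is often known long before the data. The next theorem places the hard instance entirely in the observation, so that preprocessing the graph cannot help.

\begin{theorem}\label{thm:fixed}
For every language $\cL\in\mathsf{NP}\cap\mathsf{coNP}$ there is a sequence of graphs $G_n\in\cG$, constructible in time polynomial in $n$, with the following property. If polynomial-size randomized circuits achieve Weak Recovery on $\{G_n\}$, then $\cL\in\mathsf{P/poly}$.
\end{theorem}

\begin{proof}
By the Cook--Levin theorem, we can construct 3CNF formulas $\psi^1,\psi^2$ with $n$ shared inputs such that $\psi^1(\iota)$ is satisfiable exactly when $\iota\in\cL$, and $\psi^2(\iota)$ is satisfiable exactly when $\iota\notin\cL$. Let $G_n$ be the graph of the join of $K$ copies of $\cS(\psi^1,\psi^2)$. Since $\psi^1\wedge\psi^2$ is unsatisfiable, $G_n\in\cG$.

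Let $\chi(\iota)=-1$ for $\iota\in\cL$, and $\chi(\iota)=1$ otherwise. Fix any distribution on $\{0,1\}^n$, and draw $\iota_1,\dots,\iota_K$ from it independently. Give copy $i$ the signing $\beta_{\iota_i}$, sample $y\sim\cY_\beta$, and run the circuit. By Lemma~\ref{lem:encoding}(1), inequality \eqref{eq:score} and Jensen's inequality,
\[
\frac1{K^2}\sum_{i,j}\E\big[m_im_j\chi(\iota_i)\chi(\iota_j)\big]\ge\delta^2 .
\]
The diagonal terms contribute at most $1/K\le\delta^2/16$. So for some $i\ne j$ the expectation is at least $\delta^2/2$.

Round $m_im_j\chi(\iota_j)$ randomly to a sign with the same mean. By averaging, we can fix all random bits and all inputs other than $\iota_i$, and hardwire $\chi(\iota_j)$. This gives a deterministic circuit of polynomial size whose correlation with $\chi$ under the chosen distribution is at least $\delta^2/4$. The size bound does not depend on the distribution.

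We finish with the standard boosting argument \cite{Fre}. By the minimax theorem, some distribution over these circuits has correlation at least $\delta^2/4$ with $\chi$ at every input. By Hoeffding's inequality and a union bound, the majority of some $O(n/\delta^4)$ of them computes $\chi$ on all of $\{0,1\}^n$.
\end{proof}

Taking $\cL$ to be the decision version of factoring gives an explicit sequence in $\cG$ on which Weak Recovery by polynomial-size circuits would yield polynomial-size circuits for factoring.

\section{Inapproximability and Independent Noise}

\subsection{The Critical Noise Rate}

For a connected graph $G$, let $p^*(G)=\sup\{p\le1/2:\opt_p(G)\le1/4\}$.

\begin{corollary}
For every constant $c<2$, it is NP-hard to approximate $p^*(G)$ within a factor $c$, even on graphs of bounded degree.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:recognition} with $2-\varepsilon>c$ and $\delta<1/4$. The graphs it produces are connected. YES instances have $p^*\ge(2-\varepsilon)p$, and NO instances have $p^*\le p$.
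\end{proof}

\subsection{An Algorithm for Independent Noise}

The graphs in our reductions become easy if every bad edge is wrong.

\begin{proposition}\label{prop:independent}
Let $G$ be built from a connected system as in Lemma~\ref{lem:embedding}, with $N$ a large enough polynomial. Given the construction of $G$ and an observation with independent noise at rate $p$, a randomized polynomial-time algorithm has expected error $O(\sqrt p)$.
\end{proposition}

\begin{proof}
Each probabilistic statement below fails with probability $e^{-\Omega(N)}$, so they all hold together with probability at least $1-p$.

On each hub, the ground truth disagrees with at most a $2p$ fraction of the observations. The Goemans--Williamson algorithm \cite{GW}, with repeated rounding, finds a labeling that disagrees with an $O(\sqrt p)$ fraction. Let $S$ be the set on which it differs from the nearer of $x$ and $-x$. Every edge of $\partial S$ is violated by this labeling or by the ground truth. By expansion, $|S|=O(\sqrt p)N$. Define the signs $z(w)$ as in Lemma~\ref{lem:embedding}.

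Fix a constraint and an index $i\ge1$. In each of its gadgets, multiply the values of legs $0$ and $i$, ignoring ties. This is the product of the observations along a path between the two terminals. By \eqref{eq:parameters}, the path has at most $2\Lambda/p$ edges. So the result equals the product of the true terminal labels times an independent sign of mean at least $(1-2p)^{2\Lambda/p}\ge t^6$.

Multiply by the two computed terminal labels, and average over the $N$ gadgets. The product of this average with $z(w_0)z(w_i)$ is at least $t^6/2-O(\sqrt p)$, which is positive for $p\le p_0$. Thus we learn $z(w_0)z(w_i)$. Since the system is connected, this determines $z$ up to a global sign. Aligning the tails by majority votes completes the algorithm.
\end{proof}

\section{Discussion}

The algorithm of Proposition~\ref{prop:independent} adds up weak correlations carried by long paths. A helpful adversary can cancel those correlations. What survives is the test \eqref{eq:test}, which excludes patterns of labels on groups of hubs. These tests determine the output labels jointly, but using them means solving a hard constraint satisfaction problem. The adversary itself is simple: given the ground truth, it acts independently on subgraphs of constant size and knows nothing about the algorithm.

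The factor $2$ comes from Lemma~\ref{lem:gadget}. Hiding requires that one leg can be forged at least as often as two legs are both intact. Testing with many legs requires, roughly, that each leg is intact more often than it is breached. Doubling the noise rate approximately squares the probability of being intact, which uses up the room between these two requirements.

Several questions remain open. We do not rule out a polynomial-time algorithm that works at half the tolerable noise rate, or at some smaller constant fraction of it. In particular, our results do not decide whether every family whose optimal error tends to zero with $p$ has an efficient algorithm with the same property. We also do not obtain a gap for independent noise, for noise rates near $1/2$, or in the presence of informative vertex observations. Finally, our threshold $p_0$ is very small and our reductions have very large polynomial degree. We have not tried to optimize either.

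\section{Conclusion}

In the semi-random model of structured prediction, statistical recoverability does not imply efficient recoverability unless $\mathsf{NP}=\mathsf{RP}$. The gap occurs on bounded-degree graphs at constant noise. It separates error $p^2$ from error close to $1/2$, and it persists when the efficient algorithm faces just over half as much noise. The noise level that a graph tolerates is also NP-hard to approximate within any factor below $2$.

\end{document}
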